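# Linearly Separable Features in Shallow Nonlinear Networks: The Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single random nonlinear layer can turn data on a union of subspaces into linearly separable sets. For two $r$-dimensional subspaces with smallest principal angle $\theta_1$, Xu, Yaras, Wang and Qu showed that order $r^3\log r/\sin^2\theta_1$ quadratic neurons suffice. We determine the necessary and sufficient width up to a factor $1+o(1)$, uniformly over all positive principal angles. Separability undergoes a sharp transition at the statistical dimension of an explicit cone. This critical width equals $r(r+1)/2$ for orthogonal subspaces and never exceeds $r(r+1)$, a value that suitable angles attain asymptotically. For one-vs.-all separation of $K$ orthogonal subspaces, the threshold is $\alpha_Kr^2$, where $\alpha_K$ is explicit and increases to $5/2$. The proofs rest on a phase transition theorem for convex cones under random rank-one constraints.

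## 1 Introduction

Linear probes show that classes become easier to separate as data pass through a neural network [1]. A basic question is how many neurons this requires when the weights are random. We first review what is known; Section 4 gives more detail.

**Separation of general sets.** Random ReLU networks with two layers [2] or one layer [3] separate bounded sets at positive distance, at widths that can be exponential in the dimension. Liu and Yang [4] treat finite unions of convex sets with two layers. All three results require a gap between the classes, which subspaces do not have.

**Separation of subspaces.** Xu, Yaras, Wang and Qu [5] considered a union of subspaces (UoS). They proved that one random quadratic layer separates two $r$-dimensional subspaces with probability $1-\delta$ once its width is of order $r^3\log(r/\delta)/\sin^2\theta_1$. They also observed a phase transition numerically. We know of no later improvement, and the recent comparison in [4] lists the same bound.

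**Sharp thresholds for random semidefinite programs.** A uniformly random subspace stops meeting a convex cone when its codimension passes the cone's statistical dimension [6, 7]. Quadratic neurons impose rank-one constraints, whose common kernel is not uniformly distributed. For such constraints, the corresponding threshold in ellipsoid fitting was established only in 2026 [8, 9, 10].

### 1.1 Our Contributions

We locate the separability transition for every configuration of positive principal angles.

> *A random quadratic layer begins to separate two $r$-dimensional subspaces at a sharp critical width, which lies between $r(r+1)/2$ and $r(r+1)$.*

The result includes a matching impossibility statement, so its leading constant cannot be improved. We extend it to $K$ subspaces. We also show that width of order $r^2/\sin^2\theta_1$ suffices for ReLU, an activation left open in [5].

### 1.2 Notation and Paper Organization

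**Notation.** The space $\mathbb S^m$ of symmetric $m\times m$ matrices carries the Frobenius inner product, and $G$ is a standard Gaussian vector in it. We write $\Pi_{\mathcal K}$ for the projection onto a closed convex cone or subspace $\mathcal K$. The *statistical dimension* of $\mathcal K$ and the *Gaussian width* of a bounded set $T$ are
$$\operatorname{sd}(\mathcal K)=\mathbb E\|\Pi_{\mathcal K}G\|_F^2,\qquad \omega(T)=\mathbb E\sup_{M\in T}\langle G,M\rangle .$$

**Organization.** Section 2 fixes the model, and Section 3 states the results and sketches their proofs. Section 4 discusses related work and Section 5 concludes. Full proofs are in the appendices.

## 2 Preliminaries

We use the model of [5].

### 2.1 Assumptions on Input Data

Let $U_k\in\mathbb R^{d\times r}$ be an orthonormal basis of a subspace $\mathcal S_k$, and put $P_k=U_kU_k^\top$. The principal angles $\theta_1\le\dots\le\theta_r$ between $\mathcal S_1$ and $\mathcal S_2$ are the angles in $[0,\pi/2]$ whose cosines are the singular values of $U_1^\top U_2$.

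**Assumption 1.** The subspaces $\mathcal S_1,\mathcal S_2\subset\mathbb R^d$ have dimension $r$, and $\theta_1>0$.

The angles may tend to zero arbitrarily fast as $r$ grows.

### 2.2 Linear Separability of UoS via Nonlinear Networks

The layer is $f(x)=\sigma(Wx)$, where $W\in\mathbb R^{D\times d}$ has rows $w_1,\dots,w_D$.

**Assumption 2.** The rows $w_n$ are independent $\mathcal N(0,I_d)$ vectors, and $\sigma(t)=t^2$.

The features are *separable* if some $v\in\mathbb R^D$ makes $v^\top f$ positive on $\mathcal S_1\setminus\{0\}$ and negative on $\mathcal S_2\setminus\{0\}$. An intercept would not help, since letting $x\to0$ in both subspaces forces it to vanish.

**Problem 1.** At what width does the probability of separability pass from near zero to near one?

## 3 Theoretical Results

### 3.1 Main Results: $K=2$ Subspaces

Define the *obstruction cone* and the *critical width* by
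$$\mathcal C=\{U_1AU_1^\top-U_2BU_2^\top:\ A,B\succeq0\},\qquad D^\star=\operatorname{sd}(\mathcal C).$$
The number $D^\star$ depends only on the principal angles.

**Theorem 3.1 (Sharp width threshold).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $r_0$, depending only on $\varepsilon$, such that the following hold under Assumptions 1 and 2.*

- *(a) If $r\ge r_0$ and $D\ge(1+\varepsilon)D^\star$, the features are separable with probability at least $1-e^{-cr^2}$.*
- *(b) If $r\ge r_0$ and $D\le(1-\varepsilon)D^\star$, they are separable with probability at most $\varepsilon$.*
- *(c) For every $r$, if $D\ge r(r+1)$, they are separable almost surely.*

Part (c) is an elementary dimension count. The substance of the theorem is (a) and (b).

**Proposition 3.2 (Size of the critical width).** *Under Assumption 1,*
$$\frac12\le\frac{D^\star}{r(r+1)}\le\frac12+\frac{\cos^2\theta_1}{1+\cos^2\theta_1}.$$
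*If $\sin\theta_\ell=2^{\ell-r}$ for all $\ell$, then $D^\star/r^2\to1$ as $r\to\infty$.*

**Network width.** Compared with [5], the sufficient width falls by a factor of order $r\log r/\sin^2\theta_1$. Independent uniformly random subspaces with $d/r\to\infty$ satisfy $\cos\theta_1\to0$ in probability. Their threshold is therefore $(\frac12+o(1))r^2$.

**Dependence on the angles.** The bound in [5] diverges as $\theta_1\to0$. The true threshold grows by at most a factor of two, and this factor is attained asymptotically.

**ReLU activation.** At a fixed angle, order $r^2$ neurons also suffice for ReLU. We do not claim sharpness here.

**Proposition 3.3.** *Take $\sigma(t)=\max(t,0)$ and keep the other assumptions. There is an absolute constant $C$ such that, for $\delta\in(0,1)$, any width $D\ge Cr^2\log(2/\delta)/\sin^2\theta_1$ gives separability with probability at least $1-\delta$.*

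### 3.2 Extension to $K>2$ Subspaces

The features of $K$ subspaces of dimension $r$ are *one-vs.-all separable* if, for each $k$, some $v^\top f$ is positive on $\mathcal S_k\setminus\{0\}$ and negative on every other $\mathcal S_j\setminus\{0\}$. Put
$$\mathcal C_k=\Big\{U_kA_kU_k^\top-\sum_{j\ne k}U_jA_jU_j^\top:\ A_1,\dots,A_K\succeq0\Big\}.$$
Let $\mathcal C_k^0$ consist of the matrices in $\mathcal C_k$ with trace zero, and let $D_K^\star=\max_k\operatorname{sd}(\mathcal C_k^0)$.

**Theorem 3.4.** *Fix $K\ge2$ and $\kappa\ge1$, and let Assumption 2 hold. Suppose $[U_1\cdots U_K]$ has full column rank and condition number at most $\kappa$. Then Theorem 3.1 holds for one-vs.-all separability, with $D_K^\star$ in (a) and (b), with $Kr(r+1)/2$ in (c), and with $c,r_0$ depending on $\varepsilon,K,\kappa$. Moreover, as $r\to\infty$,*
$$\kappa^{-4}\alpha_K-o(1)\le D_K^\star/r^2\le\kappa^4\alpha_K+o(1),$$
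*where*
$$\alpha_K=\frac12\min_{\tau\in\mathbb R}\int_{-2}^2\Big[(x+\tau)_+^2+(K-1)(x-\tau)_+^2\Big]\frac{\sqrt{4-x^2}}{2\pi}\,dx .$$
*We have $\alpha_2=1/2$, and $\alpha_K$ increases to $5/2$ as $K\to\infty$.*

Thus $(\frac52+\varepsilon)r^2$ neurons separate any fixed number of orthogonal subspaces when $r$ is large. The corresponding bound in [5] has order $K^3r^3\log(Kr)$.

### 3.3 Proof Sketches

By duality, separation fails exactly when some nonzero $M\in\mathcal C$ satisfies $w_n^\top Mw_n=0$ for all $n$. If $M$ has no dominant eigenvalue, these measurements are nearly Gaussian. For such $M$, we transfer Gordon's inequalities by replacing one neuron at a time.

**Above the threshold.** We split each candidate $M$ into a low-rank part and a part with small operator norm. After discretization there are only $e^{o(r^2)}$ low-rank parts. Each is excluded with probability $1-e^{-cr^2}$.

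**Below the threshold.** The comparison yields a matrix in the relative interior of the cone that nearly satisfies all constraints. We remove its residual by a correction that lies in the span of the cone and has small operator norm. A suitable interior point absorbs this correction however small the angles are.

**Extension to $K>2$.** The probabilistic steps hold for general cones, so only the geometry changes.

## 4 Related Works

**Separation capacity.** The model and the reformulation of separability as two matrix inequalities come from [5]. That paper analyzes one explicit classifier with entries $\pm1$. Passing to the dual lets us treat all classifiers at once.

**Ellipsoid fitting.** Our method owes most to this literature. Bandeira and Maillard [11] proved a threshold for approximate fitting through universality of a free energy, building on [12]. Lemma A.2 is a variant of their principle. Conditioning on a low-rank spectral part, as in Proposition A.5, is due to Misiakiewicz and Wen [8]. Koehler and Sohn [10] obtain an exact fit from an approximate one by leave-one-out bounds and an interpolation theorem, and Proposition A.6 has the same structure.

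The exact-fitting theorems of [8, 9, 10] concern the full positive semidefinite cone. Our cone spans only about half of $\mathbb S^{2r}$, is not rotation invariant, and can be arbitrarily ill conditioned. Three ingredients address this:

- Lemma A.4 is an analogue of [10, Theorem 1.9] inside an arbitrary subspace of matrices.
- Proposition A.6 applies without any formula for the projection onto the cone.
- Lemma B.2 supplies an interior point whose quality does not depend on the angles.

**Universality in signal recovery.** Oymak and Tropp [13] proved universality of embedding thresholds for maps with independent entries. Abbasi, Salehi and Hassibi [14] studied universality of recovery thresholds, including for quadratic measurements.

## 5 Conclusion

We identified the width at which a random quadratic layer separates a union of subspaces, including its leading constant. For two subspaces this constant ranges from $1/2$ to $1$, depending on the angles.

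**Future work.** Our proof gives neither an explicit $r_0$ nor the size of the transition window. The sharp threshold for ReLU, and the regime where $K$ grows with $r$, also remain open.

## Appendix A. Supporting Results

Throughout this appendix, $w_n\sim\mathcal N(0,I_m)$ and $D\le m^2$. Constants $C,c>0$ may depend on the fixed parameters $\varepsilon,R,K,\kappa$, but not on the auxiliary parameters $\eta,\beta,L$. All statements are for large $m$. Terms $o(\cdot)$ are uniform over the objects satisfying the hypotheses, with all these parameters held fixed.

### A.1 Quadratic Measurements

Put $X_n=(w_nw_n^\top-I)/\sqrt2$ and $\mathcal AM=(\langle X_n,M\rangle)_{n\le D}$. Then
$$w_n^\top Mw_n=\sqrt2\,\langle X_n,M\rangle+\operatorname{tr}M .$$
If $M$ has eigenvalues $\lambda_i$, then $\langle X_n,M\rangle$ has the law of $\sum_i\lambda_i(g_i^2-1)/\sqrt2$, with independent standard normal $g_i$. It is centered with variance $\|M\|_F^2$, and
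$$\mathbb E\exp(|\langle X_n,M\rangle|/C)\le2\qquad\text{if }\|M\|_F\le1. \tag{1}$$

Let $\Lambda=\sup_{\|M\|_F\le1}\|\mathcal AM\|_1$. Applying (1) on a $\frac12$-net of size at most $5^{m^2}$ gives $\mathbb Ee^{\Lambda/C}\le10^{m^2}$. Hence
$$\mathbb E\Lambda\le Cm^2,\qquad\mathbb P(\Lambda>Cm^2)\le e^{-m^2}. \tag{2}$$
The same bounds hold for $\mathcal GM=(\langle G_n,M\rangle)_{n\le D}$, where the $G_n$ are independent copies of $G$, independent of the $w_n$.

**Lemma A.1.** *Let $T$ be a nonempty compact subset of the Frobenius ball of radius $2$, and let $|t|\le R$. Put $F=\min_{M\in T}\|\mathcal AM+t\mathbf 1\|_1$, and let $e$ be the residual vector at a measurably chosen minimizer. Then $\mathbb E\exp(|e_n|/C)\le2$ for every $n$, and*
$$\mathbb P(F\le\mathbb EF-sm^2)\le \exp(-cs^2m^2)\qquad(0<s\le1).$$

*Proof.* Let $F_{-n}$ and $M_{-n}$ be the minimum and a minimizer when row $n$ is omitted. Put $\zeta_n=|\langle X_n,M_{-n}\rangle+t|$. Then
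$$F_{-n}+|e_n|\le F\le F_{-n}+\zeta_n .$$
Since $M_{-n}$ is independent of $X_n$, the first claim follows from (1).

Let $d_n$ be the martingale differences of $F$ for the filtration $\mathcal F_n$ generated by $w_1,\dots,w_n$. Because $F_{-n}$ does not involve $w_n$,
$$d_n=\mathbb E[F-F_{-n}\mid\mathcal F_n]-\mathbb E[F-F_{-n}\mid\mathcal F_{n-1}].$$
From $0\le F-F_{-n}\le\zeta_n$ we get $d_n\ge-C$ and $\mathbb E[d_n^2\mid\mathcal F_{n-1}]\le C$. Therefore $\mathbb E[\exp(-\lambda d_n)\mid\mathcal F_{n-1}]\le \exp(C\lambda^2)$ for $0\le\lambda\le1$. Chernoff's bound finishes the proof. ∎

### A.2 Comparison with Gaussian Measurements

Call $(H,T,t)$ *admissible* if $H\in\mathbb S^m$, the set $T\subset\mathbb S^m$ is nonempty and compact, $|t|\le R$, and every $M\in T$ satisfies
$$HM=0,\qquad\|M\|_{\rm op}\le2m^{-1/4},\qquad\|H+M\|_F\le2 .$$
Note that $\|H+M\|_F^2=\|H\|_F^2+\|M\|_F^2$. Put $y=\mathcal AH+t\mathbf 1$ and
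$$F=\min_{M\in T}\|\mathcal AM+y\|_1,\qquad F^G=\min_{M\in T}\|\mathcal GM+y\|_1 .$$

**Lemma A.2.** *For admissible triples, $\mathbb EF=\mathbb EF^G+o(m^2)$.*

*Proof.* The variable $y_n$ depends only on the component of $w_n$ in the range of $H$. The process $(\langle X_n,M\rangle)_{M\in T}$ depends only on the component in $\ker H$. The two are therefore independent.

Fix $\eta\in(0,1)$ and $\beta>0$. Take an $\eta$-net $T_\eta\subset T$ of size at most $(5/\eta)^{m^2}$, and replace $F$ by
$$-\beta^{-1}\log\sum_{M\in T_\eta}\exp(-\beta\|\mathcal AM+y\|_1).$$
Do the same for $F^G$. By (2), each expectation changes by at most $m^2(C\eta+\beta^{-1}\log(5/\eta))$. We may take $\eta$ small and then $\beta$ large, so it suffices to compare the smoothed quantities for fixed $\eta,\beta$.

Replace $X_n$ by $G_n$ one row at a time, keeping $y$. Conditionally on the other rows, one replacement changes the expectation by $\beta^{-1}(\mathbb E\log\xi-\mathbb E\log\xi')$, where
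$$\xi=\int e^{-\beta|\langle X_n,M\rangle+y_n|}\,d\mu(M),\qquad \xi'=\int e^{-\beta|\langle G_n,M\rangle+y_n|}\,d\mu(M).$$
Here $\mu$ is the Gibbs probability measure on $T_\eta$ determined by the other rows. We show that this change is $o(1)$, uniformly in $\mu$.

Fix an integer $p$ and take $M_1,\dots,M_p\in T$. For any linear combination $M$ of them with fixed coefficients, the eigenvalue representation gives
$$\log\mathbb Ee^{i\langle X_n,M\rangle}=-\tfrac12\|M\|_F^2+O(\|M\|_{\rm op}\|M\|_F^2)=-\tfrac12\|M\|_F^2+o(1).$$
So along any sequence on which the Gram matrix of the $M_j$ converges, the vectors $(\langle X_n,M_j\rangle)_j$ and $(\langle G_n,M_j\rangle)_j$ have the same Gaussian limit. The Gram matrices are bounded, and the functions $z\mapsto\mathbb E\prod_je^{-\beta|z_j+y_n|}$ are uniformly bounded and Lipschitz. A subsequence argument shows that their expectations at the two vectors differ by a uniform $o(1)$. Integrating against $\mu^{\otimes p}$ gives $\mathbb E\xi^p-\mathbb E(\xi')^p=o(1)$.

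Both $\xi$ and $\xi'$ lie in $(0,1]$. By polynomial approximation, for each fixed $a\in(0,1)$,
$$\mathbb E\log\max(\xi,a)-\mathbb E\log\max(\xi',a)=o(1).$$
Jensen's inequality gives $\mathbb E(\log\xi)^2\le C\beta^2$, and likewise for $\xi'$. Truncation at $a$ thus costs at most $C\beta^2/\log(1/a)$. Let $m\to\infty$ and then $a\to0$. Summing over the $D\le m^2$ rows proves the lemma. ∎

We use Gordon's min–max inequality [6] in the following form; see also [15]. Let $T\subset\mathbb S^m$ and $\mathcal B\subset\mathbb R^D$ be compact. Let $g\sim\mathcal N(0,I_D)$, with $g,G,\mathcal G,y$ independent, and put
$$\Psi(M,v)=\langle v,\|M\|_Fg+y\rangle+\|v\|_2\langle G,M\rangle,\qquad\varrho=\max_T\|M\|_F\cdot\max_{\mathcal B}\|v\|_2 .$$
Then
$$\mathbb E\min_T\max_{\mathcal B}\langle v,\mathcal GM+y\rangle\ge\mathbb E\min_T\max_{\mathcal B}\Psi-\varrho, \tag{3}$$
$$\mathbb E\max_{\mathcal B}\min_T\langle v,\mathcal GM+y\rangle\le\mathbb E\max_{\mathcal B}\min_T\Psi+\varrho. \tag{4}$$
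The term $\varrho$ pays for dropping the summand $g_0\|M\|_F\|v\|_2$, with $g_0\sim\mathcal N(0,1)$, from the usual statement. Inequality (4) is the same comparison applied to the negated processes with the index sets exchanged.

**Lemma A.3.** *Let $(H,T,t)$ be admissible.*

- *(i) If $\big|\|H+M\|_F-1\big|\le3/m$ on $T$ and $\omega(T)\le\sqrt D-\varepsilon m$, then $\mathbb P(F\le cm^2)\le e^{-cm^2}$.*
- *(ii) If $T$ is convex, $t=0$, $\|H+M\|_F\le1$ on $T$, and $\omega(T)\ge\sqrt D$, then $\mathbb EF=o(m^2)$.*

*Proof.* (i) Let $\tau$ be the Frobenius norm of one element of $T$. Then $\|M\|_F=\tau+o(1)$ throughout $T$. The variables $z_n=\tau g_n+y_n$ are i.i.d., with $b^2:=\mathbb Ez_n^2\ge1-o(1)$ and $\mathbb Ez_n^4\le C$.

Take $\mathcal B=[-L,L]^D$, and let $v_n$ be $z_n$ clipped to $[-L,L]$. The vector $v$ is independent of $G$, and
$$\mathbb E\langle v,z\rangle\ge D(b^2-C/L^2),\qquad\mathbb E\|v\|_2\le b\sqrt D .$$
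Since $\omega(T)\ge0$, we also have $\sqrt D\ge\varepsilon m$. Using this $v$ in (3) gives
$$L\,\mathbb EF^G\ge b\sqrt D\big(b\sqrt D-\omega(T)\big)-Cm^2/L^2-o(m^2)\ge\big(\varepsilon^2-C/L^2-o(1)\big)m^2 .$$
Choose $L$ large in terms of $\varepsilon$ and $R$. Then apply Lemma A.2, and Lemma A.1 to the set $H+T$.

(ii) Let $\mathcal B$ be the Euclidean unit ball, and let $M_*$ minimize $\langle G,\cdot\rangle$ over $T$. Put $z=\|M_*\|_Fg+y$. The minimax theorem and (4) give
$$\mathbb E\min_T\|\mathcal GM+y\|_2\le1+\mathbb E\big(\|z\|_2+\langle G,M_*\rangle\big)_+ .$$
Given $G$, the $z_n$ are i.i.d. with second moment at most $1$ and bounded fourth moment. Hence
$$\mathbb E(\|z\|_2-\sqrt D)_+\le D^{-1/2}\,\mathbb E(\|z\|_2^2-D)_+\le C.$$
The variable $\langle G,M_*\rangle$ is a $1$-Lipschitz function of $G$ with mean $-\omega(T)\le-\sqrt D$. Thus $\mathbb E(\sqrt D+\langle G,M_*\rangle)_+\le1$. It follows that $\mathbb EF^G\le C\sqrt D$, and Lemma A.2 applies. ∎

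### A.3 Interpolation Inside a Subspace

We need the following special case of [16, Theorem 3.2]. Let $Z_1,\dots,Z_N$ be independent centered vectors in $\mathbb R^N$ with $\mathbb E\exp(|\langle Z_n,z\rangle|/\psi)\le2$ for all unit $z$. Let $\rho_q$ be the supremum of $\big|N^{-1}\|\sum_nv_nZ_n\|^2-1\big|$ over unit vectors $v$ with at most $q$ nonzero entries. For $1\le q\le N$ and $\vartheta\in(0,1)$,
$$\rho_q\le C_\psi\sqrt{q/N}\,\log(eN/q)+\vartheta \tag{5}$$
except with probability at most $Ce^{-c\sqrt q}+2\,\mathbb P\big(\max_n|\|Z_n\|^2/N-1|\ge\vartheta\big)$.

**Lemma A.4.** *Let $V\subset\mathbb S^m$ be any subspace of dimension $N\ge D+\varepsilon m^2$. With probability $1-o(1)$, every $z\in\mathbb R^D$ equals $\mathcal A\Delta$ for some $\Delta\in V$ with*
$$\sqrt m\,\|\Delta\|_{\rm op}\le C\big(m^{-1}\|z\|_2+m^{-1/8}\|z\|_\infty\big).$$

*Proof.* Put $Z_n=\Pi_VX_n$ and $Zv=\sum_nv_nZ_n$. Define a norm on $V$ by
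$$\|Y\|_\circ=\max\{\langle Y,\Delta\rangle:\ \Delta\in V,\ \sqrt m\,\|\Delta\|_{\rm op}\le1\}.$$
It satisfies $m^{-1/2}\|Y\|_F\le\|Y\|_\circ\le\|Y\|_F$. Let $q=\lceil m^{9/8}\rceil$. Write $v=v'+v''$, where $v'$ keeps the $q$ entries of $v$ of largest modulus. We prove that, with probability $1-o(1)$,
$$m^{1/8}\|v'\|_1+m\|v''\|_2\le C\|Zv\|_\circ\qquad\text{for all }v\in\mathbb R^D. \tag{6}$$
This implies $\langle v,z\rangle\le C(m^{-1}\|z\|_2+m^{-1/8}\|z\|_\infty)\|Zv\|_\circ$ for all $v$. The lemma follows, because $v\mapsto\|Zv\|_\circ$ is the support function of the compact convex set $\{\mathcal A\Delta:\Delta\in V,\ \sqrt m\|\Delta\|_{\rm op}\le1\}$.

*Step 1: sparse vectors.* The quantity $\|Z_n\|_F^2$ is a polynomial of degree four in $w_n$, with mean $N$ and gradient $2\sqrt2\,Z_nw_n$. The Gaussian Poincaré inequality bounds its variance by $Cm^3$. Hypercontractivity and Markov's inequality for the twelfth moment then give
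$$\mathbb P\big(|\|Z_n\|_F^2/N-1|\ge m^{-1/4}\big)\le Cm^{-3}.$$
Add independent columns to reach $N$ in total, and apply (5) at sparsities $q$ and $N$. With probability $1-o(1)$,
$$\rho_q\le2m^{-1/4},\qquad\|Zv\|_F\le C_0m\|v\|_2\quad\text{for all }v. \tag{7}$$

Let $s\in\{0,\pm1\}^D$ have at most $q$ nonzero entries, and let $u\in\mathbb R^m$ be a unit vector. Since $u^\top(Zs)u=\sum_ns_n\langle X_n,\Pi_V(uu^\top)\rangle$, inequality (1) gives $\mathbb E\exp(|u^\top(Zs)u|/C)\le2^q$. Take a union bound over at most $(2D+1)^q$ choices of $s$ and a $\frac14$-net of at most $9^m$ vectors $u$. With probability $1-o(1)$, all such $s$ satisfy $\|Zs\|_{\rm op}\le Cq\log m$.

Now let $v$ be $q$-sparse and put $s=\operatorname{sign}(v)$. By (7), $\|v\|_2\le C\|Zv\|_F/m\le Cm^{-1/2}\|Zv\|_\circ$. Since $v$ and $s$ have the same support,
$$\|v\|_1=\langle v,s\rangle\le N^{-1}\langle Zv,Zs\rangle+\rho_q\sqrt q\,\|v\|_2\le C\big(m^{-3/8}\log m+m^{-3/16}\big)\|Zv\|_\circ .$$
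Hence
$$\|Zv\|_\circ\ge m^{1/8}\|v\|_1\qquad\text{for all $q$-sparse }v. \tag{8}$$

*Step 2: a small-ball estimate.* Fix $v$ with $\|v''\|_2=1$. Then $\sum_n\min(v_n^2,1/q)\ge1$. Indeed, either the $q$ largest entries all have modulus at least $q^{-1/2}$, or every entry of $v''$ has modulus at most $q^{-1/2}$.

For $\Xi\in V$ with eigenvalues $\lambda_j$, put $h(\Xi)=\sum_j\min(\lambda_j^2,q)$. Apply the inequality $\log(1+2x)\ge x$, valid on $[0,1]$, to $x=\min(v_n^2,1/q)\min(\lambda_j^2,q)$. This gives
$$\big|\mathbb Ee^{i\langle\Xi,Zv\rangle}\big|=\prod_{n,j}(1+2v_n^2\lambda_j^2)^{-1/4}\le e^{-h(\Xi)/4}.$$
Fix $\eta\in(0,\frac12)$ and take $\Xi=\eta^{-1}\Pi_VG$. For $x\in V$ we have $\mathbb Ee^{i\langle\Xi,x\rangle}=e^{-\|x\|_F^2/(2\eta^2)}$. So for every $Y\in V$,
$$\mathbb P(\|Zv-Y\|_F\le\eta m)\le e^{m^2/2}\,\mathbb Ee^{-\|Zv-Y\|_F^2/(2\eta^2)}\le e^{m^2/2}\,\mathbb Ee^{-h(\Xi)/4}.$$

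Put $L=4\log(1/\eta)$. The event $h(\Xi)>Lm^2$ contributes at most $\eta^{m^2}$ to the last expectation. So does the event $\|\Xi\|_F>m^2$, by Gaussian concentration.

Outside these events, at most $Lm^{7/8}$ eigenvalues satisfy $\lambda_j^2>q$. Thus $\Xi$ is within Frobenius distance $\sqrt L\,m$ of a matrix of rank at most $Lm^{7/8}$ and norm at most $m^2$. Discretizing eigenvalues and eigenvectors gives an $m$-net of these matrices of size $\exp(CLm^{15/8}\log m)=e^{o(m^2)}$.

The density of $\Xi$ on $V$ is at most $(\eta/\sqrt{2\pi})^N$. A ball of radius $2\sqrt L\,m$ meets $V$ in a set of volume at most $(8\pi eLm^2/N)^{N/2}$. Each such ball therefore has probability at most $(C\eta\sqrt L)^N$. Altogether,
$$\sup_{Y\in V}\mathbb P(\|Zv-Y\|_F\le\eta m)\le e^{Cm^2}(\eta\sqrt L)^N .$$

By Jensen's inequality, the unit ball of $\|\cdot\|_\circ$ has Gaussian width
$$\sqrt m\,\mathbb E\|\Pi_VG\|_{\rm op}\le\sqrt m\,\mathbb E\|G\|_{\rm op}\le Cm .$$
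Sudakov's inequality covers it by $e^{Cm^2}$ Frobenius unit balls. Therefore
$$\mathbb P(\|Zv\|_\circ\le\eta m)\le e^{Cm^2}(\eta\sqrt L)^N. \tag{9}$$

*Step 3: a union bound.* The set $\{v:\|v''\|_2=1,\ \|v'\|_1\le m^2\}$ contains a Euclidean $\eta/(2C_0)$-net of size at most
$$D^q(Cm^2/\eta)^q(C/\eta)^D\le e^{Cm^2}\eta^{-D}.$$
By (9), the probability that some net point has $\|Zv\|_\circ\le\eta m$ is at most $(e^C\eta^\varepsilon\sqrt L)^{m^2}$. Fix $\eta$ so small that this tends to zero.

By (7), $\|Zv\|_\circ\ge\eta m/2$ then holds on the whole set. If $\|v''\|_2=1$ and $\|v'\|_1>m^2$, the same bound follows from (7), (8) and the triangle inequality. By homogeneity, $m\|v''\|_2\le C\|Zv\|_\circ$ for all $v$. Finally, (7) and (8) give
$$m^{1/8}\|v'\|_1\le\|Zv'\|_\circ\le\|Zv\|_\circ+C_0m\|v''\|_2 .$$
This proves (6). ∎

### A.4 Missing and Hitting a Cone

Let $\mathcal Z=\{M\in\mathbb S^m:w_n^\top Mw_n=0\text{ for all }n\le D\}$.

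**Proposition A.5.** *Let $\Omega$ be a nonempty subset of the Frobenius unit sphere on which $|\operatorname{tr}M|\le R$. If $\omega(\Omega)\le\sqrt D-\varepsilon m$, then $\Omega\cap\mathcal Z=\varnothing$ with probability at least $1-e^{-cm^2}$.*

*Proof.* For $M\in\Omega$, choose $\lceil\sqrt m\rceil$ orthonormal eigenvectors whose eigenvalues have the largest moduli. Let $P_M$ project onto their span, and put $H_M=P_MM$. Then $\|M-H_M\|_{\rm op}\le m^{-1/4}$.

Round these eigenvectors, their eigenvalues and $\operatorname{tr}M$ to a grid of mesh $m^{-5}$. This divides $\Omega$ into $\exp(O(m^{3/2}\log m))$ classes. Within a class, $P_M$ and $H_M$ vary by at most $1/m$ in Frobenius norm, and the trace varies by at most $1/m$.

Fix a class and a representative $M_0$. Put $H=H_{M_0}$, $Q=I-P_{M_0}$ and $t=\operatorname{tr}M_0/\sqrt2$. Every $M$ in the class satisfies
$$\|M-H-QMQ\|_F\le3/m,\qquad\|QMQ\|_{\rm op}\le m^{-1/4}+2/m .$$
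Let $T$ be the closure of the set of these matrices $QMQ$. Then $(H,T,t)$ is admissible, and $\omega(T)\le\omega(\Omega)+3$ because $\mathbb E\|G\|_F\le m$.

Apply Lemma A.3(i) with $\varepsilon/2$, and take a union bound over the classes. With probability $1-e^{-cm^2}$, every class has $F\ge cm^2$ and also $\Lambda\le Cm^2$. On this event, every $M\in\Omega$ satisfies
$$\frac1{\sqrt2}\sum_n|w_n^\top Mw_n|\ge cm^2-\frac{3\Lambda+D}{m}>0 .\qquad∎$$

**Proposition A.6.** *Let $V\subset\mathbb S^m$ be a subspace of traceless matrices, and let $\mathcal K\subset V$ be a closed convex cone containing no line. Suppose some $J\in V$ satisfies*
$$\|J\|_F\le R\sqrt m,\qquad J+\Delta\in\mathcal K\ \text{ for all }\Delta\in V\text{ with }\|\Delta\|_{\rm op}\le1. \tag{10}$$
*If $D\le\operatorname{sd}(\mathcal K)-\varepsilon m^2$, then $\mathcal K\cap\mathcal Z\ne\{0\}$ with probability $1-o(1)$.*

*Proof.* *Step 1: a subset of nearly full width.* Put $s=\operatorname{sd}(\mathcal K)$ and $\eta=\varepsilon/8$. Since $\varepsilon m^2\le s\le m^2$ and $\sqrt s-\sqrt D\ge\varepsilon m/2$, we have $(1-3\eta)\sqrt s\ge\sqrt D+\eta m$. Define
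$$Y=(1-3\eta)\,\Pi_{\mathcal K}G/\sqrt s,\qquad\bar Y=\mathbb EY .$$
The map $G\mapsto Y$ is $C/m$-Lipschitz. Apply Gaussian concentration to $\|Y\|_F$, and to $u^\top Yu$ for $u$ in a $\frac14$-net of the sphere. For a suitable constant $C_1$, with probability $1-o(1)$ the matrix $Y$ lies in the compact convex set
$$T_0=\{M\in\mathcal K:\ \|M\|_F\le1-2\eta,\ \|M-\bar Y\|_{\rm op}\le C_1m^{-1/2}\}.$$
This set also contains $\bar Y$. Bounding the contribution of the exceptional event by Cauchy–Schwarz gives
$$\omega(T_0)\ge\mathbb E\langle G,Y\rangle-o(m)=(1-3\eta)\sqrt s-o(m)\ge\sqrt D+\eta m-o(m).$$

*Step 2: an approximate solution.* Put $a=\eta/(R\sqrt m)$, $T_1=T_0+aJ$ and $M_0=\bar Y+aJ$. Elements of $T_1$ have Frobenius norm at most $1-\eta$.

Let $P$ be the spectral projector of $M_0$ for the eigenvalues of modulus greater than $m^{-1/4}$. Its rank is at most $\sqrt m$. Put $Q=I-P$ and $H=PM_0$. For $M\in T_1$,
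$$M-H-QMQ=(M-M_0)-Q(M-M_0)Q .$$
The right side has rank at most $2\sqrt m$ and operator norm at most $2C_1m^{-1/2}$. Its Frobenius norm is therefore $O(m^{-1/4})$. Also $\|QMQ\|_{\rm op}\le m^{-1/4}+C_1m^{-1/2}$.

Hence $(H,QT_1Q,0)$ is admissible, $\|H+QMQ\|_F\le1$ for $M\in T_1$, and
$$\omega(QT_1Q)\ge\omega(T_0)-O(m^{3/4})\ge\sqrt D .$$
Lemma A.3(ii) and (2) now give $\mathbb E\min_{M\in T_1}\|\mathcal AM\|_1=o(m^2)$.

*Step 3: an exact solution.* Let $\hat M$ attain this minimum, and put $z=\mathcal A\hat M$. By Lemma A.1, $\mathbb E\|z\|_3^3\le Cm^2$, and $\|z\|_\infty\le\log^2m$ with probability $1-o(1)$. Moreover,
$$\mathbb E\|z\|_2^2\le(\mathbb E\|z\|_1)^{1/2}(\mathbb E\|z\|_3^3)^{1/2}=o(m^2).$$
Since $\dim V\ge s$, Lemma A.4 applies. With probability $1-o(1)$ it yields $\Delta\in V$ with $\mathcal A\Delta=z$ and $\|\Delta\|_{\rm op}\le a/2$. Write
$$\hat M-\Delta=(\hat M-aJ)+\big(\tfrac a2J-\Delta\big)+\tfrac a2J .$$
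All three summands lie in $\mathcal K$. The last is nonzero, since $J=0$ in (10) would force $\mathcal K=V$. As $\mathcal K$ contains no line, $\hat M-\Delta$ is a nonzero element of $\mathcal K$. It is traceless and annihilated by $\mathcal A$, so it lies in $\mathcal Z$. ∎

## Appendix B. Proofs of Theorem 3.1, Proposition 3.2 and Theorem 3.4

Only the components of the weights in $\mathcal S_1+\dots+\mathcal S_K$ matter, so we take $d=m=Kr$. By symmetry of the notation it suffices to study $\mathcal C=\mathcal C_1$ and its traceless part $\mathcal C^0$.

Let $\mathcal P\subset(\mathbb S^r)^K$ be the cone of positive semidefinite tuples, and put
$$\Phi(A_1,\dots,A_K)=U_1A_1U_1^\top-\sum_{j>1}U_jA_jU_j^\top .$$
Since $[U_1\cdots U_K]$ is invertible, $\Phi$ is injective. Thus $\mathcal C=\Phi\mathcal P$ is closed and contains no line. Its span $V$ has dimension $N=Kr(r+1)/2$.

### B.1 Conditions for Linear Separability

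**Lemma B.1.** *The first class is separable from the others if and only if $\mathcal C\cap\mathcal Z=\{0\}$.*

*Proof.* We have $v^\top f(x)=x^\top(\sum_nv_nw_nw_n^\top)x$. So separability means that the span of the tuples $\Phi^*(w_nw_n^\top)$ meets the interior of $\mathcal P$. By hyperplane separation and self-duality of $\mathcal P$, this fails exactly when some nonzero $\mathbf A\in\mathcal P$ is orthogonal to that span. Orthogonality says that $\Phi\mathbf A\in\mathcal Z$. ∎

### B.2 Geometry of the Obstruction Cone

For $K=2$, choose the bases so that $U_1^\top U_2=\Gamma:=\operatorname{diag}(\cos\theta_\ell)$. Put $\Sigma=\operatorname{diag}(\sin\theta_\ell)$ and $J=\Phi(\Sigma^{-1},\Sigma^{-1})$. Direct computation gives
$$\operatorname{tr}J=0,\qquad\|J\|_F^2=2r,\qquad U_1^\top JU_1=\Sigma=-U_2^\top JU_2. \tag{11}$$

**Lemma B.2.** *The cone $\mathcal C^0$ satisfies (10) in the traceless part of $V$. One may take $R=1$ under Assumption 1, and $R=2K\kappa^2$ in the setting of Theorem 3.4.*

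*Proof.* Let $K=2$ and $\Delta=\Phi(A,B)$. We have $\Delta(I-P_2)=U_1AU_1^\top(I-P_2)$ and $U_1^\top(I-P_2)U_1=\Sigma^2$. Together with the same identities for $B$, these give
$$\|A\Sigma\|_{\rm op}\le\|\Delta\|_{\rm op},\qquad\|B\Sigma\|_{\rm op}\le\|\Delta\|_{\rm op}. \tag{12}$$
The symmetric matrix $\Sigma^{1/2}A\Sigma^{1/2}$ is similar to $A\Sigma$. If $\|\Delta\|_{\rm op}\le1$, its eigenvalues lie in $[-1,1]$, so $\Sigma^{-1}+A\succeq0$. Likewise $\Sigma^{-1}+B\succeq0$. Thus $J+\Delta\in\mathcal C$, and $J+\Delta\in\mathcal C^0$ when $\Delta$ is traceless.

In Theorem 3.4, the least singular value of $[U_1\cdots U_K]$ is at least $1/\kappa$. Hence $\|\Phi\mathbf A\|_{\rm op}\le1$ implies $\|A_j\|_{\rm op}\le\kappa^2$ for all $j$. In that case take $J=\kappa^2\big((K-1)P_1-\sum_{j>1}P_j\big)$. ∎

We can remove the trace of any $M\in\mathcal C$ by adding a nonnegative multiple of $P_1$ or of $-P_2$. This gives
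$$M^0\in\mathcal C^0\quad\text{with}\quad\|M-M^0\|_F=|\operatorname{tr}M|/\sqrt r. \tag{13}$$

**Lemma B.3.** *Let $|\lambda|\le C\sqrt r$ and $M=\Pi_{\mathcal C}(G+\lambda I)$. If $\mathbb E\operatorname{tr}M=o(r^{3/2})$, then $\operatorname{sd}(\mathcal C^0)=\mathbb E\|M\|_F^2+o(r^2)$.*

*Proof.* Put $Y=G+\lambda I$. Every closed convex cone $\mathcal K$ satisfies
$$\|\Pi_{\mathcal K}Y\|_F^2=\max_{M'\in\mathcal K}\big(2\langle Y,M'\rangle-\|M'\|_F^2\big).$$
For $\mathcal K=\mathcal C^0$, the right side does not depend on $\lambda$. Using $\mathcal C^0\subset\mathcal C$ and the test point $M^0$, we obtain
$$0\le\|M\|_F^2-\|\Pi_{\mathcal C^0}G\|_F^2\le2\|Y\|_F\|M-M^0\|_F+\|M-M^0\|_F^2 .$$
The function $G\mapsto\operatorname{tr}M$ is $\sqrt m$-Lipschitz, so its variance is at most $m$. By (13), $\mathbb E\|M-M^0\|_F^2=o(r^2)$. Since $\mathbb E\|Y\|_F^2=O(r^2)$, Cauchy–Schwarz completes the proof. ∎

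For $K=2$, there is an orthogonal matrix $O$ that exchanges $U_1$ and $U_2$. The isometry $M\mapsto-OMO^\top$ preserves $\mathcal C$ and reverses the sign of the trace. Hence $\mathbb E\operatorname{tr}\Pi_{\mathcal C}G=0$, and Lemma B.3 gives
$$\operatorname{sd}(\mathcal C^0)=D^\star+o(r^2)\qquad\text{uniformly in the angles.} \tag{14}$$

### B.3 Evaluating the Critical Width

We use a known condition number bound [17]. If a linear map $\mathcal L$ has singular values in $[a,b]$ with $a>0$, then
$$\operatorname{sd}(\mathcal L\mathcal K)\le(b/a)^2\operatorname{sd}(\mathcal K). \tag{15}$$
To see this, note that $\|\Pi_{\mathcal L\mathcal K}g\|\le a^{-1}\|\Pi_{\mathcal K}\mathcal L^*g\|$. The function $\|\Pi_{\mathcal K}(\cdot)\|^2$ is convex, and $\mathcal L^*g$ has covariance at most $b^2I$ for standard Gaussian $g$. Jensen's inequality gives (15).

*Proof of Proposition 3.2.* Let $\mathcal C^*$ be the dual cone of $\mathcal C$ within $V$. Moreau's decomposition gives $\operatorname{sd}(\mathcal C)+\operatorname{sd}(\mathcal C^*)=N=r(r+1)$, and also $\operatorname{sd}(\mathcal P)=N/2$.

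If $\Phi(A,B)\in\mathcal C^*$, then $A\succeq\Gamma B\Gamma$ and $B\succeq\Gamma A\Gamma$. Iterating gives $A\succeq\Gamma^{2j}A\Gamma^{2j}\to0$, so $A\succeq0$. Likewise $B\succeq0$. Thus $\mathcal C^*\subset\mathcal C$, and $D^\star\ge N/2$.

Put $\gamma=\cos^2\theta_1$. Since
$$\|\Phi(A,B)\|_F^2=\|A\|_F^2+\|B\|_F^2-2\langle A,\Gamma B\Gamma\rangle,$$
the squared singular values of $\Phi$ lie in $[1-\gamma,1+\gamma]$. As $\mathcal P=\Phi^*\mathcal C^*$, inequality (15) gives $\operatorname{sd}(\mathcal C^*)\ge\frac{1-\gamma}{1+\gamma}\cdot\frac N2$. This is equivalent to the stated upper bound.

Finally, let $\sin\theta_\ell=2^{\ell-r}$. Let $V_1$ consist of the matrices $\Phi(A,B)$ with $A_{ij}=B_{ij}=0$ whenever $|i-j|\le\sqrt r$. Its dimension is $r^2-O(r^{3/2})$.

Suppose $M=\Phi(A,B)\in V_1$ has $\|M\|_F\le1$. By (12), $|A_{ij}|\max(\sin\theta_i,\sin\theta_j)\le1$. Every entry of $\Sigma^{1/2}A\Sigma^{1/2}$ is therefore at most $2^{-\sqrt r/2}$ in modulus, and the same holds for $B$. It follows that $M+r2^{-\sqrt r/2}J\in\mathcal C$.

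By (11), the unit ball of $V_1$ thus lies within distance $o(1)$ of $\mathcal C$. Consequently $\|\Pi_{V_1}G\|_F\le\|\Pi_{\mathcal C}G\|_F+o(1)\|G\|_F$, which gives $D^\star\ge r^2-o(r^2)$. ∎

*The constants in Theorem 3.4.* First suppose the subspaces are mutually orthogonal. Let $\tau$ attain the minimum defining $\alpha_K$, and put $\lambda=\tau\sqrt{r/2}$. Let $G^{(j)}$ be the diagonal blocks of $G$. Then $M=\Pi_{\mathcal C}(G+\lambda I)$ is block diagonal, with blocks
$$(G^{(1)}+\lambda I)_+\qquad\text{and}\qquad-(-G^{(j)}-\lambda I)_+\quad(j>1).$$
Let $\nu$ be the semicircle law on $[-2,2]$. Wigner's theorem for $G^{(j)}/\sqrt{r/2}$, including convergence of moments, gives $\mathbb E\|M\|_F^2=(\alpha_K+o(1))r^2$ and
$$\mathbb E\operatorname{tr}M=\frac{r^{3/2}}{\sqrt2}\Big(\int\big[(x+\tau)_+-(K-1)(x-\tau)_+\big]\,d\nu+o(1)\Big).$$
The integral vanishes by optimality of $\tau$. Lemma B.3 gives $\operatorname{sd}(\mathcal C^0)=(\alpha_K+o(1))r^2$.

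In general, $\operatorname{tr}\Phi\mathbf A=\operatorname{tr}A_1-\sum_{j>1}\operatorname{tr}A_j$ does not depend on the positions of the subspaces. So $\mathcal C^0$ is the image of its orthogonal counterpart under a map of condition number at most $\kappa^2$. Applying (15) to this map and its inverse gives the bounds on $D_K^\star$.

For $K=2$, the integral defining $\alpha_K$ equals $1+\tau^2$, so $\alpha_2=1/2$. The sequence $\alpha_K$ is nondecreasing, and the choice $\tau=2$ gives $\alpha_K\le5/2$. For any fixed $s>0$, the second term of the integral diverges uniformly on $\tau\le2-s$ as $K\to\infty$. The first term is nondecreasing in $\tau$, so $\lim_K\alpha_K\ge\frac12\int(x+2-s)_+^2\,d\nu$. Letting $s\to0$ gives the limit $5/2$. ∎

### B.4 Final Result

We now prove parts (a)–(c) of both theorems. By (14) and Section B.3, $\operatorname{sd}(\mathcal C^0)\ge cm^2$ for large $r$.

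*Part (c).* A nonzero quadratic form vanishes at a Gaussian vector with probability zero. So each new neuron almost surely lowers the dimension of $V\cap\mathcal Z$ by one, until that dimension reaches zero. For $D\ge N$, Lemma B.1 gives separability almost surely.

*Part (a).* By (c) we may assume $D\le N\le m^2$. The hypothesis, together with (14) in the case of Theorem 3.1, gives
$$\sqrt D\ge\sqrt{\operatorname{sd}(\mathcal C^0)}+cm .$$
If $M\in\mathcal Z$ and $\|M\|_F=1$, then $D|\operatorname{tr}M|=\sqrt2\|\mathcal AM\|_1\le\sqrt2\Lambda$. By (2), with probability at least $1-e^{-m^2}$, all such $M$ satisfy $|\operatorname{tr}M|\le R$ for a constant $R$.

Let $\Omega=\{M\in\mathcal C:\|M\|_F=1,\ |\operatorname{tr}M|\le R\}$. By (13),
$$\omega(\Omega)\le\Big(1+\frac R{\sqrt r}\Big)\sqrt{\operatorname{sd}(\mathcal C^0)}+\frac{Rm}{\sqrt r}\le\sqrt D-\frac{cm}2 .$$
Proposition A.5 shows that $\mathcal C\cap\mathcal Z=\{0\}$ with probability at least $1-e^{-c'r^2}$. Lemma B.1 then gives separability. For Theorem 3.4, take a union bound over the $K$ classes.

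*Part (b).* In Theorem 3.4, relabel the classes so that the first attains the maximum defining $D_K^\star$. In both theorems we then have $D\le\operatorname{sd}(\mathcal C^0)-cm^2$. By Lemma B.2 and Proposition A.6, $\mathcal C^0\cap\mathcal Z\ne\{0\}$ with probability $1-o(1)$. On this event, Lemma B.1 rules out separation.

For two subspaces, Lemma B.2 holds with $R=1$ and (14) is uniform. Hence no constant in Theorem 3.1 depends on the angles. ∎

## Appendix C. Proof of Proposition 3.3

Work in $\mathbb R^{2r}$ and set $v_n=w_n^\top Jw_n$, with $J$ as in (11). Let $u$ be a unit vector and put $g=w_n^\top u$. Since $J$ is traceless, $\mathbb E[v_n\mid g]=(u^\top Ju)(g^2-1)$. Hence
$$\mathbb E\big[v_n\sigma(w_n^\top u)\big]=u^\top Ju/\sqrt{2\pi}.$$
By (11), this is at least $\sin\theta_1/\sqrt{2\pi}$ for $u\in\mathcal S_1$ and at most $-\sin\theta_1/\sqrt{2\pi}$ for $u\in\mathcal S_2$.

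Let $\epsilon_n$ be independent random signs. Symmetrization and the contraction principle give
$$\mathbb E\sup_{\|u\|_2=1}\Big|\frac1D\sum_nv_n\sigma(w_n^\top u)-\frac{u^\top Ju}{\sqrt{2\pi}}\Big|\le\frac4D\,\mathbb E\Big\|\sum_n\epsilon_nv_nw_n\Big\|_2\le\frac{Cr}{\sqrt D}.$$
The last step uses $\mathbb Ev_n^4\le Cr^2$ and $\mathbb E\|w_n\|_2^4\le Cr^2$.

By Markov's inequality and positive homogeneity, a block of $\lceil C'r^2/\sin^2\theta_1\rceil$ neurons separates the subspaces with probability at least $1/2$. Among $\lceil\log_2(1/\delta)\rceil$ independent blocks, at least one succeeds with probability at least $1-\delta$. Give weight zero to all neurons outside a successful block. ∎
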